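# A Short Proof That Fixed Fees Are Asymptotically Optimal in Large Peer-to-Peer Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Courcoubetis and Weber showed that a fixed fee is a nearly optimal way to finance an excludable public good among $n$ peers. In their model the preferences are independent and identically distributed on $[0,1]$ with nondecreasing virtual valuation, utility is concave, cost is convex, and the cost must be covered in expectation. The optimal mechanism beats the best fixed fee by a factor of at most $1+O(1/n)$ if utility and cost are powers of the quantity, with the utility exponent the smaller. The factor is at most $1+O(1/\sqrt n)$ if they lie within constant multiples of such powers. We give a short, self-contained proof of this theorem. It turns any feasible mechanism directly into a fixed-fee scheme, and uses no duality theorem, value function or Taylor expansion. Both rates come from one application of Hölder's inequality, with different choices of an integer exponent.**

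***Index Terms*—Excludable public goods, fixed fees, Hölder's inequality, mechanism design, peer-to-peer (P2P).**

## I. Introduction

A planner who builds a peer-to-peer (P2P) system must decide how large it will be, who may use it, and who will pay for it. The best incentive compatible mechanism lets these decisions depend on the reports of all $n$ peers. A fixed-fee scheme announces one size and one price, and admits whoever pays. How much welfare does the simpler scheme lose?

The main theorem of Courcoubetis and Weber [1, Theorem 1] gives the answer for independent, identically distributed preferences with nondecreasing virtual valuation, concave utility and convex cost. The relative loss is $O(1/n)$ for power-law utility and cost, and $O(1/\sqrt n)$ when the power laws hold up to constant factors. We reprove this theorem in full, under the same hypotheses.

The proof takes any feasible mechanism and spends its *expected* cost with certainty. Hölder's inequality shows that a fixed fee then matches both the revenue and the welfare of the mechanism, provided the population is slightly enlarged. Concavity shows that a slight cut in spending removes the need for the extra peers.

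Section II sets out the model. Section III states the theorem and the one lemma that it needs, and gives an example. Section IV treats the wireless LAN variant in [1], in which cost is proportional to the number of participants. Section V concludes. The proofs are in Appendices I–III.

### A. Related Work

Hellwig [2] and Norman [3] studied optimal public good mechanisms in large economies, and Norman showed that with exclusion a fixed fee approximates the optimum. Schmitz [4] obtained a posted-price limit for a monopolist. Xi and Xie [5] derived convergence rates for a nonexcludable good from the Berry–Esseen theorem.

The closest work is [1], which has the only earlier proof of the two rates that we know. That proof has three parts.

1. Lagrange multipliers are shown to exist, by recasting the design problem as a convex program over functions [1, Appendix II].
2. Growth estimates are derived for the value function $\xi(x)=\max_Q\{xu(Q)-c(n,Q)\}$, its maximizer and its derivative [1, Appendix III].
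3. The expectation of $\xi$ at a random sum is bounded in three separate cases. These use a second-order expansion, a reduction to that expansion when $\xi$ grows subquadratically, and a first-order expansion under the weaker assumption [1, Appendix IV].

Our proof needs none of these parts. It does use the weight $(\theta+\lambda g(\theta))^+/(1+\lambda)$ from [1], but here $\lambda$ is given by a formula, and we never analyze an optimal solution.

The individual tools are familiar. Virtual valuations are due to Myerson [6], and our comparison with a threshold rule is the Neyman–Pearson argument. The moment bound (11) is a weak form of known estimates; see Ahle [7] for a sharper one. Combining a moment bound with Hölder's inequality and then tuning the exponent is the standard route from Rudin's inequality to Chang's lemma [8], [9]. Comparing an optimal mechanism with a simple one in a larger market is the idea of Bulow and Klemperer [10]. We do not rely on any result from these papers.

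## II. The Public Good Model

Peer $i$ obtains utility $\theta_i u(Q)$ from access to a system of size $Q\ge0$, which costs $c(n,Q)$ to build. The parameters $\theta_1,\dots,\theta_n$ are independent, with distribution function $F$ on $[0,1]$ and density $f$, positive on $(0,1)$. We keep the standing hypotheses of [1, Section II]: $u$ is concave, $c(n,\cdot)$ is convex, and the virtual valuation

$$g(\theta)=\theta-\frac{1-F(\theta)}{f(\theta)}$$

is nondecreasing.

Given $\boldsymbol\theta=(\theta_1,\dots,\theta_n)$, a mechanism chooses a size $Q=Q(\boldsymbol\theta)$ and admits peer $i$ with probability $\pi_i=\pi_i(\boldsymbol\theta)$. The design problem $\mathcal P$ is

$$\text{maximize}\quad E\Big[u(Q)\sum_i\pi_i\theta_i-c(n,Q)\Big]\tag{1}$$

$$\text{subject to}\quad E\Big[u(Q)\sum_i\pi_i g(\theta_i)-c(n,Q)\Big]\ge0.\tag{2}$$

Constraint (2) is the usual reduced form of incentive compatibility, individual rationality and ex-ante cost covering. The theorem of [1] is a statement about $\mathcal P$, whose value we denote by $\Phi_n$.

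A fixed-fee scheme has a constant size $Q$ and charges $tu(Q)$, so it admits the peers with $\theta_i\ge t$. Put

$$W(t)=\int_t^1\theta\,dF(\theta),\qquad R(t)=\int_t^1 g(\theta)\,dF(\theta)=t\,(1-F(t)).$$

For such a scheme, (1) and (2) become the problem $\mathcal P^*$:

$$\underset{t\in[0,1],\,Q\ge0}{\text{maximize}}\quad nW(t)u(Q)-c(n,Q)\qquad\text{subject to}\quad nR(t)u(Q)\ge c(n,Q).\tag{3}$$

Its value is $\Phi_n^*$. Since $\mathcal P^*$ is a restriction of $\mathcal P$ and allows $Q=0$, we have $0\le\Phi_n^*\le\Phi_n$ under either assumption below.

As $g$ is nondecreasing, there is an $r$ such that $g<0$ on $(0,r)$ and $g\ge0$ on $(r,1)$. Writing $x^+=\max(x,0)$, we define

$$M=Eg(\theta_1)^+=R(r)=\max_t R(t)>0.$$

## III. Asymptotic Optimality of a Fixed Fee

### A. The Main Result

Let $0<\alpha\le1\le\beta$, with $\alpha<\beta$. We consider the two assumptions of [1].

*Assumption 1:* $u(Q)=AQ^\alpha$ and $c(n,Q)=Bn^\delta Q^\beta$, where $A,B>0$ and $\delta\ge0$.

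*Assumption 2:* There are positive constants $A_1,A_2,B_1,B_2$ and a positive function $h$ such that, for all $Q$ and $n$,

$$A_1Q^\alpha\le u(Q)\le A_2Q^\alpha,\qquad B_1h(n)Q^\beta\le c(n,Q)\le B_2h(n)Q^\beta .$$

Define

$$\sigma=\frac\alpha\beta,\qquad \gamma=\frac1{1-\sigma},\qquad D=\frac{A_2}{A_1}\Big(\frac{B_2}{B_1}\Big)^{\sigma}\ge1.$$

Assumption 1 is the case $D=1$, $h(n)=n^\delta$ of Assumption 2, so we treat the two together.

We measure a system by its cost. The function $c(n,\cdot)$ is convex, zero at $0$ and positive elsewhere, so it is an increasing bijection of $[0,\infty)$ with a concave inverse. The function $u$ is concave and nonnegative on $[0,\infty)$, so it is nondecreasing. Hence the function $v$ defined by $v(c(n,Q))=u(Q)$ is concave. By Assumption 2,

$$a\,y^\sigma\le v(y)\le D\,a\,y^\sigma,\qquad\text{where } a=A_1(B_2h(n))^{-\sigma}.\tag{4}$$

Problem $\mathcal P^*$ now reads

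$$\underset{t\in[0,1],\,y\ge0}{\text{maximize}}\quad nW(t)v(y)-y\qquad\text{subject to}\quad nR(t)v(y)\ge y.\tag{5}$$

The functions here are continuous and, by (4), the feasible set is compact. So the maximum is attained.

For an integer $k\ge\gamma$, let

$$\rho=\Big(1+\frac{k}{nM}\Big)D^{\gamma/k}.\tag{6}$$

The following lemma limits what a mechanism can gain by adapting its spending to the reports.

*Lemma 1:* Suppose Assumption 2 holds. Let $Y\ge0$ be a random variable with mean $y\in(0,\infty)$, which may depend on $\boldsymbol\theta$ in any way. Let $w:[0,1]\to[0,1]$ be measurable, with $\mu=Ew(\theta_1)\ge M$. Then

$$E\Big[v(Y)\sum_i w(\theta_i)\Big]<\rho\,n\,v(y)\,\mu .\tag{7}$$

The proof is in Appendix I. The next theorem is [1, Theorem 1], with an explicit bound added.

*Theorem 1:* Suppose the hypotheses of Section II hold, together with Assumption 1 or 2. If $(\theta^*,Q^*)$ solves $\mathcal P^*$, then the mechanism $\pi_i=1\{\theta_i\ge\theta^*\}$, $Q=Q^*$ is feasible for $\mathcal P$ and has expected welfare $\Phi_n^*$. For every $n\ge1$ and every integer $k\ge\gamma$,

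$$\Phi_n^*\ge\big[1-(2D)^\gamma(\rho-1)\big]\,\Phi_n.\tag{8}$$

Consequently,

$$\frac{\Phi_n}{\Phi_n^*}\le\begin{cases}1+O(1/n)&\text{under Assumption 1,}\\[2pt] 1+O(1/\sqrt n)&\text{under Assumption 2.}\end{cases}\tag{9}$$

Moreover, $\Phi_n$ and $\Phi_n^*$ are both $\Theta(n^\gamma h(n)^{1-\gamma})$. When $h(n)=n^\delta$, this is $\Theta\big(n^{(\beta-\delta\alpha)/(\beta-\alpha)}\big)$.

The proof is in Appendix II. The origin of the two rates can be seen in (6). The first factor of $\rho$ pays for fluctuations in the preferences and favors a small $k$. The second pays for the departure from a power law and favors a large $k$. If $D=1$, the second factor is absent and $k$ can stay fixed. Otherwise the two balance when $k$ is of order $\sqrt n$.

### B. A Numerical Example

Take the example of [1, Section III-B], in which $F$ is uniform, $u(Q)=\frac23\sqrt Q$ and $c(n,Q)=Q$. Here $\gamma=2$, $D=1$ and $M=1/4$, so $k=2$ gives $\rho n=n+8$. Step 1 of Appendix II then shows that

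$$\Phi_n\le\Phi^*_{n+8}\qquad\text{for every } n.$$

In this example, therefore, recruiting eight more potential peers is worth at least as much as designing the optimal mechanism.

The calculation in [1] gives $\Phi_n^*=3n^2/128$, so our bound is $\Phi_n/\Phi_n^*\le(1+8/n)^2$. The exact ratio found there is $1+7/(9n)+O(n^{-2})$. Our constant is generous, but the order is right.

## IV. Application to WLANs

A second theorem in [1] concerns peering wireless LANs, where each admitted peer adds $c(Q)$ to the cost. Let $u(Q)=AQ^\alpha$ and $c(Q)=BQ^\beta$, with exponents as above. Let $\Psi_n$ be the value of the problem

$$\text{maximize }E\sum_i\pi_i\big(\theta_iu(Q)-c(Q)\big)\quad\text{subject to }E\sum_i\pi_i\big(g(\theta_i)u(Q)-c(Q)\big)\ge0 .$$

Let $\Psi_n^*$ be its value over fixed-fee schemes. These are problems (24)–(27) of [1].

Theorem 2 of [1] is stated for a total cost of $Bm^\delta Q^\beta$, where $m$ is the number of peers admitted. The problems formulated there, and the proof, have $\delta=1$. We treat only that case. It too has a short direct proof, which does not need the density to be bounded away from zero.

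*Theorem 2:* In the model of this section, let $\bar u=A(A/B)^{\alpha/(\beta-\alpha)}$. Then $\Psi_n^*=n\Psi_1^*>0$, and

$$\Psi_n^*\le\Psi_n\le\Psi_n^*+\tfrac12\bar u\sqrt n.\tag{10}$$

In particular, $\Psi_n/\Psi_n^*=1+O(1/\sqrt n)$.

The proof is in Appendix III.

## V. Conclusion

Under the hypotheses of [1], the near-optimality of a fixed fee follows from a comparison that applies to every feasible mechanism. One inequality gives both rates. It also gives a bound for each finite $n$ that depends on $F$ only through $M$, and does not depend on $h$ at all. We have not tried to optimize the constants, and we have not considered the extension to several constraints in [1, Section III-D].

## Appendix I: Proof of Lemma 1

*Proof:* Let $T=\sum_i w(\theta_i)$. We first show that

$$ET^k\le(n\mu+k-1)^k.\tag{11}$$

Expand $T^k$ as a sum over index sequences $(i_1,\dots,i_k)$. Since $0\le w\le1$, a term with $d$ distinct indices has mean at most $\mu^d$. Now sum these bounds, choosing the indices one at a time. Each index is either new (at most $n$ choices, contributing a factor $\mu$) or a repeat (at most $k-1$ choices, contributing a factor $1$). This proves (11).

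Put $Z=v(Y)/v(y)$. Jensen's inequality gives $EZ\le1$. By (4), $Z\le D(Y/y)^\sigma$, so $EZ^{1/\sigma}\le D^{1/\sigma}$. The numbers $1/k$, $1-\gamma/k$ and $\sigma\gamma/k$ are nonnegative, and they sum to $1$ because $\gamma(1-\sigma)=1$. Hölder's inequality therefore gives

$$E[TZ]\le\big(ET^k\big)^{1/k}\,(EZ)^{1-\gamma/k}\,\big(EZ^{1/\sigma}\big)^{\sigma\gamma/k}\le(n\mu+k-1)\,D^{\gamma/k}<\rho\,n\mu,$$

where the last step uses $\mu\ge M$. Multiplying by $v(y)$ gives (7). ■

## Appendix II: Proof of Theorem 1

*Proof:* The first assertion holds because (3) is (1)–(2) written out for a fixed-fee scheme.

To prove (8), take any mechanism that is feasible for $\mathcal P$. Write $Y=c(n,Q(\boldsymbol\theta))$ and

$$y=EY,\qquad V=E\Big[v(Y)\sum_i\pi_i\theta_i\Big],\qquad G=E\Big[v(Y)\sum_i\pi_ig(\theta_i)\Big].$$

By (4), the integrand in (2) is at most a constant minus $Y/2$, so $y$ is finite. The mechanism has welfare $V-y$, and (2) says that $G\ge y$. If $y=0$ the welfare is zero, so assume $y>0$. Put $N=\rho\,n\,v(y)$.

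*Step 1: A fixed fee does as well with $\rho n$ peers.* We find a threshold $t$ such that

$$NR(t)\ge y\qquad\text{and}\qquad NW(t)\ge V.\tag{12}$$

Lemma 1 with $w=g^+$ gives $y\le G<NM=NR(r)$. Since $R$ is continuous and $R(0)=0$, there is a $t\in(0,r)$ with $NR(t)=y$.[^1] As $g(t)<0$, we may set

$$\lambda=-\frac{t}{g(t)}>0,\qquad w(\theta)=\frac{(\theta+\lambda g(\theta))^+}{1+\lambda}.$$

The function $\theta+\lambda g(\theta)$ is increasing and vanishes at $t$, so $(1+\lambda)Ew(\theta_1)=W(t)+\lambda R(t)$. Also $g(\theta)\le\theta\le1$ gives $g^+\le w\le1$, so Lemma 1 applies to $w$. Using $0\le\pi_i\le1$, we obtain

$$V+\lambda y\le V+\lambda G\le(1+\lambda)\,E\Big[v(Y)\sum_iw(\theta_i)\Big]\le N\big(W(t)+\lambda R(t)\big)=NW(t)+\lambda y .$$

This proves (12).

*Step 2: A smaller system needs only $n$ peers.* Let $\epsilon=(2D)^{-\gamma}$ and $\eta=(\rho-1)/\epsilon$. We may assume $\eta<1$, since otherwise (8) is trivial. By (4),

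$$v(\epsilon y)\ge\epsilon^\sigma v(y)/D=2\epsilon\,v(y).$$

Put $\kappa=1-\eta+\eta\epsilon$, which lies in $[1-\eta,1]$. Concavity gives

$$v(\kappa y)\ge(1-\eta)v(y)+\eta\,v(\epsilon y)\ge(\kappa+\eta\epsilon)\,v(y)\ge\kappa\rho\,v(y).$$

Thus $nv(\kappa y)\ge\kappa N$. By (12), the pair $(t,\kappa y)$ is feasible in (5) and has value at least $\kappa(V-y)$. Taking the supremum over mechanisms gives $\Phi_n^*\ge\kappa\Phi_n\ge(1-\eta)\Phi_n$, which is (8).

*Step 3: Orders of magnitude.* For $x>0$ we have $\max_{z\ge0}\{xz^\sigma-z\}=Cx^\gamma$, where $C>0$ depends only on $\sigma$. The integrand in (1) is at most $nv(Y)-Y$, so (4) gives $\Phi_n\le C(nDa)^\gamma$.

Conversely, let $z$ attain the maximum for $x=nMa$. Then $nMv(z)-z\ge C(nMa)^\gamma>0$. So $(r,z)$ is feasible in (5), and since $W(r)\ge R(r)=M$,

$$C(nMa)^\gamma\le\Phi_n^*\le\Phi_n\le C(nDa)^\gamma .$$

As $(na)^\gamma$ is a constant multiple of $n^\gamma h(n)^{1-\gamma}$, both values have the stated order.

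Finally, under Assumption 1 take $k=\lceil\gamma\rceil$. Then $D=1$ gives $\rho-1=\lceil\gamma\rceil/(nM)$. Under Assumption 2 take $k=\lceil\gamma\sqrt n\,\rceil$. Then $k/(nM)=O(1/\sqrt n)$ and $D^{\gamma/k}\le D^{1/\sqrt n}$, so $\rho-1=O(1/\sqrt n)$. In each case (8) yields (9). ■

[^1]: The proof also works if $F$ is supported on a subinterval $[\ell,b]$ of $[0,1]$, with $f>0$ and $g$ nondecreasing in its interior. Use thresholds in $[\ell,b]$. The only new possibility is $NR(\ell)\ge y$. In that case (12) holds with $t=\ell$, by Lemma 1 with $w(\theta)=\theta$.

## Appendix III: Proof of Theorem 2

*Proof:* The fixed-fee problem is $n$ times a problem that does not involve $n$, so $\Psi_n^*=n\Psi_1^*$. It is a restriction of the general problem, so $\Psi_n^*\le\Psi_n$.

Suppose $Q$ satisfies $c(Q)<u(Q)$, as all small $Q>0$ do. Then $u(Q)\le\bar u$. With $t=c(Q)/u(Q)\in(0,1)$, the scheme $(t,Q)$ covers its cost exactly, and so

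$$\Psi_n^*\ge n\,u(Q)\,E(\theta_1-t)^+=n\,u(Q)\int_t^1(1-F(x))\,dx>0 .$$

Let $F_n$ be the empirical distribution function of $\theta_1,\dots,\theta_n$. Whenever a mechanism chooses such a $Q$, its realized welfare is at most

$$u(Q)\sum_i(\theta_i-t)^+=n\,u(Q)\int_t^1(1-F_n(x))\,dx\le\Psi_n^*+n\bar u\int_0^1|F_n(x)-F(x)|\,dx .$$

For any other $Q$ the realized welfare is nonpositive, so the final bound holds then too. Since $F_n(x)$ has mean $F(x)$ and variance at most $1/(4n)$, we have $E|F_n(x)-F(x)|\le1/(2\sqrt n)$. Taking expectations gives (10). ■
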